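# Penalized Likelihood Regression with a General Link: The Rates Attainable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exponential family regression in which the mean is a monotone Lipschitz link applied to a function in the unit ball of a reproducing kernel Hilbert space. The kernel is bounded, the mean stays away from the boundary of its range, and the eigenvalues of the penalty grow at least like $\nu^r$, $r>1$. We ask how much of the classical symmetrized Kullback-Leibler rate $n^{-r/(r+1)}$ can be attained in polynomial time. Over links that are flat to order at most $k>1$, the best exponent is $r(k+1)/(2rk+2)$ if the link is known, and the smaller of this and $2/3$ if it is not. For a known link with one singular point of power type, under a sup-norm condition on the eigenfunctions, the classical rate survives for every $r$ if and only if the link is equally flat on both sides of that point. The sup-norm condition cannot be dropped. The upper bounds need no computational assumption. The lower bounds are for binary responses and worst-case designs, and assume the bipartite planted clique conjecture.

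*Key words and phrases:* Computational lower bound, link function, penalized likelihood, planted clique, rate of convergence, symmetrized Kullback-Leibler distance.

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where $x$ has distribution $f$ on an arbitrary domain $\mathcal X$ and $y|x$ has density $\exp\{y\eta_0(x)-b(\eta_0(x))+c(y)\}$. The mean $\mu_0=\dot b(\eta_0)$ is modeled as

$$\mu_0(x)=u(\theta_0(x)),\tag{1}$$

where $\theta_0$ lies in a Hilbert space $\mathcal H$ with roughness penalty $J$, and $u$ is nondecreasing and Lipschitz. We call $u$ the link. An estimate is judged by the integrated symmetrized Kullback-Leibler distance

$$\mathrm{SKL}=\int_{\mathcal X}(\hat\eta-\eta_0)(\hat\mu-\mu_0)\,df.\tag{2}$$

For the canonical link $u=\dot b$, Gu and Qiu (1994) showed under regularity conditions that penalized likelihood has $\mathrm{SKL}=O_p(n^{-r/(r+1)})$ when the eigenvalues of $J$ grow like $\nu^r$; see also Cox and O'Sullivan (1990). They counted convexity among the advantages of the canonical link. They also argued that the link matters much less than in parametric regression, and suggested that their analysis might extend to other links.

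With unlimited computation the rate does extend to every Lipschitz link (§2.1). But the likelihood need no longer be concave, and a rate for its global optimum does not tell us what can be computed. The purpose of this article is to find the rates attainable in polynomial time. They are governed by

$$e(j,k)=\frac{r(j+k)}{2(rk+1)},\qquad e(j,\infty)=\frac12.\tag{3}$$

We work with a bounded kernel and a known bound on $J(\theta_0)$. The negative halves of the following statements concern binary responses and worst-case designs, and assume the bipartite planted clique conjecture.

1. Over links that are flat to order at most $k>1$, the best exponent is $e(1,k)$, which is less than $r/(r+1)$. If the link is unknown, it is $\min\{2/3,e(1,k)\}$.
2. Let a known link have one singular point, with order $j$ on one side and $k\ge j$ on the other. Under a sup-norm condition on the eigenfunctions, the classical rate is attainable for every $r$ if and only if $j=k$.
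3. Without the sup-norm condition, the classical rate can be lost even for a polynomial link.

Horowitz and Mammen (2007) obtained optimal rates with an unknown link for a global minimizer of a nonconvex criterion. Efficient procedures for arbitrary designs go back to Kalai and Sastry (2009). Up to logarithms, Kakade, Kalai, Kanade and Shamir (2011) obtained the dimension-free squared error rates $n^{-1/2}$ for a known link and $n^{-1/4}$ for an unknown one. Hu, Tian and Yang (2024), who allow misspecification, reach $n^{-1/2}$ for unknown bi-Lipschitz links. These rates do not improve with smoothness.

The closest negative result is that of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis (2023). They gave statistical query and low-degree evidence for an $n^{-1/2}$ barrier in learning halfspaces from noisy labels, which corresponds to our limiting case $k=\infty$. We borrow from them the idea of hiding a rare halfspace under noise. The gaps of Damian, Pillaud-Vivien, Lee and Bruna (2024) concern the dimension of a Gaussian design and do not arise for monotone links.

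As a running example, take binary responses, $r=4$ as for cubic splines, and $u=1/2+g/4$. Under the sup-norm condition the exponents are as follows.

| $g(t)$ | $(j,k)$ | exponent in polynomial time |
|---|---|---|
| $t$ | $(1,1)$ | $4/5$ (classical) |
| $t_+^2-t_-^2$ | $(2,2)$ | $4/5$ (classical) |
| $t_+-t_-^2$ | $(1,2)$ | $2/3$ |
| $t_+-t_-^3$ | $(1,3)$ | $8/13$ |
| $t_+^2$ | $(2,\infty)$ | $1/2$ |

The third link is made from one half of each of the first two, and it is harder than either.

## 2. Asymptotic Analysis

### 2.1. Smoothness and link assumptions

Let $\mathcal H$ be separable, with square norm $J$, inner product $J(\cdot,\cdot)$ and reproducing kernel $R$. Write $R_x=R(x,\cdot)$. We assume throughout that $R(x,x)\le1$ and that $\theta_0\in\Theta=\{\theta:J(\theta)\le1\}$. Other known bounds are covered by rescaling, and a penalty with a finite dimensional null space by adding a norm on that space.

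The link maps $[-1,1]$ into a known compact interval $\mathcal I$ in the interior of the mean space. Put $V(h)=\int h^2df$. Truncating $\hat\mu$ to $\mathcal I$ can only decrease (2), and after truncation SKL is within constant factors of $V(\hat\mu-\mu_0)$. We use the two interchangeably.

Let $\rho_1^{-1}\ge\rho_2^{-1}\ge\cdots\ge0$ be the eigenvalues of $V$ with respect to $J$.

**Assumption A.1.** $\rho_\nu\ge\nu^r/c_0$ for all $\nu$, where $r>1$.

**Assumption A.2.** For $f$-almost all $x$, $h^2(x)\le c_0\lambda^{-1/r}(V+\lambda J)(h)$ for all $h\in\mathcal H$ and $0<\lambda\le1$.

By the Cauchy-Schwarz inequality, A.1 implies A.2, with another constant, if the eigenfunctions normalized in $V$ are uniformly bounded. For cubic splines with a design density bounded above and below, both assumptions hold with $r=4$.

**Assumption A.3.** $c_1(t-t')^k\le u(t)-u(t')\le c_2(t-t')$ for $t'<t$, where $c_1>0$ and $1\le k\le\infty$. For $k=\infty$ the left side is read as zero.

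**Assumption A.4.** The link is of *type* $(j,k)$, where $1\le j\le k\le\infty$ and $j<\infty$. This means that $c_3\psi\le\dot u\le c_4\psi$ almost everywhere, with $c_3>0$, where $\psi(t)=|t-t_*|^{j-1}$ on one side of a point $t_*\in(-1,1)$ and $\psi(t)=|t-t_*|^{k-1}$ on the other. For $k=\infty$, $\psi$ is zero on the second side.

A.4 implies A.3 with the same $k$. The constants $C,c>0$ below depend only on the family, on $\mathcal I$, and on the constants in the assumptions. All $O_p$ statements are uniform over the models satisfying the stated assumptions.

As a benchmark, we recall the standard entropy argument, for known $f$ and $u$ (cf. Yang and Barron (1999)). Let $\epsilon^2=n^{-r/(r+1)}$. Under A.1 the ellipsoid $\Theta$ has an $\epsilon$-net in $V^{1/2}$ of size at most $\exp(Cn\epsilon^2)$. The net point nearest $\theta_0$ has log likelihood ratio $O_p(n\epsilon^2)$ against $\theta_0$. At a point with $V(\mu-\mu_0)\ge t\epsilon^2$, the root likelihood ratio has mean at most $\exp(-ctn\epsilon^2)$. By Markov's inequality and a union bound, maximum likelihood over the net has $\mathrm{SKL}=O_p(n^{-r/(r+1)})$ for every Lipschitz link.

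### 2.2. Computable estimates

Let $U$ be a primitive of $u$. The first estimate $\tilde\theta$ minimizes

$$L(\theta)=\frac1n\sum_{i=1}^n\{U(\theta(x_i))-y_i\theta(x_i)\}\tag{4}$$

over $\Theta$, to within $1/n$. This is penalized likelihood, in constrained form, computed as though $u$ were the canonical link. The criterion is convex, and is the matching loss of Auer, Herbster and Warmuth (1996).

**Theorem 1.** *Under* A.1 *and* A.3, *the estimate $u(\tilde\theta)$ has $\mathrm{SKL}=O_p(n^{-e(1,k)})$.*

For a link of type $(j,k)$ with $k<\infty$, we add one reweighted fit. Put

$$s=n^{-r/(2rk+2)},\qquad a=s^{1-1/r}\log n.$$

Compute $L$ and $\tilde\theta$ from the first half of the sample, and define

$$\Theta_1=\{\theta\in\Theta:L(\theta)\le L(\tilde\theta)+s^{k+1}\log n\},\qquad
w(x)=\begin{cases}\psi(\tilde\theta(x)),&|\tilde\theta(x)-t_*|>4a,\\ a^{j-1},&\text{otherwise.}\end{cases}$$

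Let $\hat\theta$ minimize over $\Theta_1$, to within $1/n$, the average of $w(x_i)\{U(\theta(x_i))-y_i\theta(x_i)\}$ over the second half.

**Theorem 2.** *Under* A.1, A.2 *and* A.4 *with $k<\infty$, the estimate $u(\hat\theta)$ has*

$$\mathrm{SKL}=O_p\big(n^{-r/(r+1)}+n^{-e'}(\log n)^{j-1}\big),\qquad e'=e(j,k)-\frac{j-1}{2(rk+1)}.$$

*In particular, $\mathrm{SKL}=O_p(n^{-r/(r+1)})$ if $j=k$.*

Both programs may be restricted to the span of the $R_{x_i}$. They have convex Lipschitz objectives, and bounded convex feasible sets that contain a ball of radius $c/n$. They can therefore be solved in polynomial time, given evaluations of $R$, $u$ and $U$.

The third estimate does not use the link. Put $\varepsilon=n^{-\min\{2/3,\,e(1,k)\}}$ and $s=\varepsilon^{1/(k+1)}$, with $s=1$ if $k=\infty$. To estimate $\mu_0$ at a point $x_{n+1}$, start from $h_0=0$ and repeat the following steps for $i=1,\dots,n'=\lfloor n/2\rfloor$.

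1. Divide the indices $l=i,\dots,n+1$ into *slices* according to the integer part of $h_{i-1}(x_l)/\{\varepsilon J(h_{i-1})\}^{1/2}$. Use one slice if $h_{i-1}=0$.
2. Let $\hat\mu_i$ be the average response in the slice containing $n+1$, truncated to $\mathcal I$. Use any point of $\mathcal I$ if that slice contains no response.
3. Let $z_i$ be $R_{x_i}$ minus the average of $R_{x_l}$ over the slice containing $i$.
4. Let $h_i$ minimize $\sum_{l\le i}\{y_l-J(z_l,h)\}^2+ns^2J(h)$.

The estimate $\hat\mu(x_{n+1})$ is the average of the $\hat\mu_i$. It requires solving $n'$ linear systems of order at most $n$.

**Theorem 3.** *Under* A.1 *and* A.3 *with $1<k\le\infty$, this estimate has $E(\mathrm{SKL})\le Cn^{-\min\{2/3,\,e(1,k)\}}$.*

Theorems 1 and 2 are proved in §2.4, and Theorem 3 in §2.5.

### 2.3. Lower bounds and main result

For the lower bounds, $y$ is binary, $\mathcal X$ is the unit ball of $\ell_2$, and $R$ is the inner product. The design has finitely many atoms, each a finite rational vector. An estimate is a randomized algorithm that receives the sample, a query point, and even $f$ itself, and runs in time polynomial in the length of this input. The link and all fixed constants are taken to be computable in polynomial time.

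**Assumption A.5.** Fix any $0<\gamma<1/4$ and $0<2\beta<\alpha<1$, and put $p=\lceil m^\alpha\rceil$ and $\kappa=\lceil m^\beta\rceil$. Let $G$ be an $m\times p$ matrix of independent random signs in which a uniformly chosen $\lceil m^{1/2-\gamma}\rceil\times\kappa$ submatrix is overwritten by $+1$. No randomized polynomial-time algorithm finds a submatrix of $+1$'s of that size with probability tending to one.

Without the planting, such a submatrix exists with vanishing probability. Hence A.5 follows from the bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). That conjecture says that the planting cannot even be detected in polynomial time, if the two dimensions are polynomial in one another and each planted dimension is of smaller order than the square root of the full one.

**Theorem 4.** *Assume* A.5, *and let $u$ be any link of type $(j,k)$ with $j<k$. If $e>e(j,k)$, no polynomial-time estimate has $\mathrm{SKL}=O_p(n^{-e})$ uniformly over the binary models satisfying* A.1 *and* A.2 *with $c_0=4$.*

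**Theorem 5.** *Assume* A.5, *and let $u$ be any link of type $(k,k)$ with $k>4$. If $e>1-k/\{4(k+r-1)\}$, no polynomial-time estimate has $\mathrm{SKL}=O_p(n^{-e})$ uniformly over the binary models satisfying* A.1 *with $c_0=4$.*

These are proved in §2.6. Call an exponent $e$ *attainable* under a set of assumptions if, whatever their constants, some polynomial-time estimate has $\mathrm{SKL}=O_p(n^{-e})$.

**Theorem 6.** *Assume* A.5, *and let the responses be binary.*

(i) *Let $1<k\le\infty$. Under* A.1, *with or without* A.2, *the largest exponent attainable for all links satisfying* A.3 *is $e(1,k)$ if the link is known, and $\min\{2/3,e(1,k)\}$ if it is unknown.*

(ii) *Let the link be known and of type $(j,k)$. Under* A.1 *and* A.2, *the exponent $r/(r+1)$ is attainable for every $r>1$ if and only if $j=k$. If $j=1<k$ or $k=\infty$, the largest attainable exponent is $e(j,k)$.*

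(iii) *Under* A.1 *alone, $r/(r+1)$ is not attainable for a link of type $(k,k)$ with $k>4$ and $(k-4)(r-3)>8$.*

**Proof.** For (i), use Theorems 1 and 3, and Theorem 4 with a link of type $(1,k)$. The ceiling $2/3$ is statistical. Take $\theta_0(x)=x$ with $x$ uniform on $[-1,1]$. The admissible links then include a Lipschitz ball around a linear function, over which the minimax squared error has order $n^{-2/3}$ (Stone (1982)).

For (ii), use Theorems 1, 2 and 4. For finite $k$, $e(j,k)<r/(r+1)$ exactly when $(k-j)r>k+j-2$, and for $k=\infty$ it holds for every $r>1$. Part (iii) follows from Theorem 5. ∎

In the running example, $g(t)=t^{13}$ has exponent $4/5$ under A.2, but at most $51/64$ without it.

### 2.4. Proofs of Theorems 1 and 2

Write $P$ and $P_n$ for population and sample averages, and put $\Delta=\theta-\theta_0$. Define

$$B_\theta(x)=\int_{\theta_0(x)}^{\theta(x)}\{u(t)-\mu_0(x)\}\,dt,\qquad \ell_\theta(x,y)=B_\theta(x)-\{y-\mu_0(x)\}\Delta(x).$$

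Then $L(\theta)-L(\theta_0)=P_n\ell_\theta$. Under A.3 with $k<\infty$,

$$B_\theta\ge c|\Delta|^{k+1}.\tag{5}$$

If $u$ has Lipschitz constant $K$ between $\theta_0(x)$ and $\theta(x)$, the region under the integrand contains a triangle of slope $K$, which gives

$$\{u(\theta(x))-\mu_0(x)\}^2\le2KB_\theta(x).\tag{6}$$

The next lemma is a localization argument of a standard kind (cf. Mendelson (2002)).

**Lemma 1.** *Assume* A.1. *Fix $w:\mathcal X\to[0,C]$, $\Theta'\subset\Theta$ and $1\le l\le\infty$. If $l<\infty$, suppose that $V^{1/2}(w\Delta)\le C\{P(wB_\theta)\}^{1/(l+1)}$ on $\Theta'$. Then, uniformly on $\Theta'$,*

$$P_n(w\ell_\theta)\ge\tfrac12P(wB_\theta)-O_p(n^{-e(1,l)}).$$

**Proof.** Define the operator $\Sigma_w$ by $J(h,\Sigma_wh)=V(wh)$. Its eigenvalues are at most $C\nu^{-r}$. Let $(x_i,\xi_i)$ be independent and identically distributed, with $E(\xi|x)=0$ and $E(\xi^2|x)\le C$, and put $S=P_n(\xi wR_x)$. For every $t>0$,

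$$EJ\big(S,(\Sigma_w+t^2)^{-1}S\big)\le Cn^{-1}\operatorname{tr}\{\Sigma_w(\Sigma_w+t^2)^{-1}\}\le Cn^{-1}t^{-2/r}.$$

Since $P_n(\xi w\Delta)=J(S,\Delta)$ and $J(\Delta)\le4$, the Cauchy-Schwarz inequality gives

$$E\sup_{V(w\Delta)\le t^2}|P_n(\xi w\Delta)|\le Cn^{-1/2}t^{1-1/r}.\tag{7}$$

With $\xi=y-\mu_0$, this bounds the second term of $w\ell_\theta$.

At each $x$, the first term $wB_\theta$ is a $C$-Lipschitz function of $w\Delta$ that vanishes at zero. Such maps increase the expected supremum of a Rademacher average by a factor of at most $2C$ (Ledoux and Talagrand (1991, Theorem 4.12)). After symmetrization, (7) therefore holds with $(P_n-P)(w\ell_\theta)$ in place of $P_n(\xi w\Delta)$. Summing over the shells $t=2^is$, $i\ge0$, shows that, for any fixed $s>0$ and all $\theta\in\Theta$,

$$|(P_n-P)(w\ell_\theta)|\le Zn^{-1/2}s^{-1/r}\{s+V^{1/2}(w\Delta)\},\qquad EZ\le C\sum_{i\ge0}2^{-i/r}.\tag{8}$$

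Note that $P(w\ell_\theta)=P(wB_\theta)$. For $l=\infty$, take $s=1$. Otherwise take $s=n^{-r/(2rl+2)}$, so that $n^{-1/2}s^{-1/r}=s^l$. By Young's inequality, the right side of (8) is at most $\frac12P(wB_\theta)+C(Z+Z^{1+1/l})s^{l+1}$ on $\Theta'$. Finally, $s^{l+1}=n^{-e(1,l)}$. ∎

Take $w=1$ and $l=k$. The hypothesis of the lemma follows from (5) and Jensen's inequality, so

$$L(\theta)-L(\theta_0)\ge\tfrac12PB_\theta-O_p(n^{-e(1,k)})\quad\text{uniformly on }\Theta.\tag{9}$$

At $\tilde\theta$ the left side is at most $1/n$. Together with (6), this proves Theorem 1.

For Theorem 2, apply (9) to the first half of the sample, noting that $n^{-e(1,k)}=s^{k+1}$. With probability tending to one, $\theta_0\in\Theta_1$ and $PB_\theta\le Cs^{k+1}\log n$ on $\Theta_1$. By (5), $V(\Delta)\le Cs^2\log n$ on $\Theta_1$. Using A.2 with $\lambda=s^2$, we obtain for large $n$ that

$$|\theta(x)-\theta_0(x)|\le a\quad\text{for almost all }x\text{ and all }\theta\in\Theta_1.$$

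Condition on a first half for which these statements hold. Since $\tilde\theta\in\Theta_1$, the segment from $\theta_0(x)$ to $\theta(x)$ lies within $2a$ of $\tilde\theta(x)$. Let $\mathcal X_1=\{x:|\tilde\theta(x)-t_*|>4a\}$, and let $\mathcal X_0$ be its complement.

On $\mathcal X_1$, $\dot u$ is within constant factors of $w(x)$ along the segment, so $wB_\theta\ge cw^2\Delta^2$. Lemma 1 thus applies on $\Theta_1$ with weight $w1_{\mathcal X_1}$ and $l=1$. By (5), it also applies with weight $1_{\mathcal X_0}$ and $l=k$. Multiply the second conclusion by $a^{j-1}$ and add it to the first. With $P_n$ now the average over the second half,

$$\tfrac12P(wB_{\hat\theta})\le P_n(w\ell_{\hat\theta})+O_p\big(n^{-r/(r+1)}+a^{j-1}s^{k+1}\big).$$

The first term on the right is at most $1/n$, because $\theta_0\in\Theta_1$. On both $\mathcal X_0$ and $\mathcal X_1$ we have $\dot u\le Cw(x)$ along the segment. Hence (6) gives $V(u(\hat\theta)-\mu_0)\le CP(wB_{\hat\theta})$. The stated rate follows from $a^{j-1}s^{k+1}=n^{-e'}(\log n)^{j-1}$.

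If $j=k$, then

$$e'-\frac r{r+1}=\frac{(k-1)(r-1)}{2(rk+1)(r+1)}.$$

This is positive unless $k=1$, in which case there is no logarithmic factor. ∎

### 2.5. Proof of Theorem 3

The argument combines slicing (Li (1991)) with the potential function of the second-order perceptron (Cesa-Bianchi, Conconi and Gentile (2005)).

Draw $x_{n+1}$ from $f$. Let $\mathcal F_{i-1}$ be generated by $(x_l,y_l)$, $l<i$, and the unordered collection $\{x_i,\dots,x_{n+1}\}$. These $\sigma$-fields increase with $i$, and by induction $h_{i-1}$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the remaining points are in uniformly random order.

For functions $g_1,g_2$, write the pooled within-slice covariance at step $i$ as

$$[g_1,g_2]_i=\tfrac12E'\{g_1(x)-g_1(x')\}\{g_2(x)-g_2(x')\}.$$

Under $E'$, $x$ is uniform on the remaining points and $x'$ is uniform on the slice of $x$. For $\mathcal F_{i-1}$-measurable $h\in\mathcal H$,

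$$E\{y_iJ(z_i,h)\mid\mathcal F_{i-1}\}=[\mu_0,h]_i,\qquad E\{J(z_i,h)^2\mid\mathcal F_{i-1}\}=[h,h]_i.\tag{10}$$

Put $D_i=[\mu_0,\theta_0]_i$. By A.3, Jensen's inequality, and the width of the slices,

$$[\mu_0,\mu_0]_i\le CD_i,\qquad[\theta_0,\theta_0]_i\le CD_i^{2/(k+1)},\qquad[h_{i-1},h_{i-1}]_i\le\varepsilon J(h_{i-1}).\tag{11}$$

For $k=\infty$, a quantity raised to the power $2/(k+1)$ is read as one.

Let $S_i=\sum_{l\le i}y_lz_l$ and $\Gamma_i=ns^2I+\sum_{l\le i}z_l\otimes z_l$, so that $h_i=\Gamma_i^{-1}S_i$. Put $Q_i=J(S_i,\Gamma_i^{-1}S_i)$, and note that $Q_i\ge ns^2J(h_i)$. Since $\Gamma_i\ge\Gamma_{i-1}$,

$$Q_i\le Q_{i-1}+2y_iJ(z_i,h_{i-1})+y_i^2v_i,\qquad v_i=J(z_i,\Gamma_{i-1}^{-1}z_i).\tag{12}$$

As $ns^2\ge1$ and $J(z_i)\le4$, we have $v_i\le4$. Hence

$$\sum_iv_i\le3\sum_i\log(1+v_i)=3\log\det\{\Gamma_{n'}/(ns^2)\}.$$

By (10), $EJ(z_i,h)^2\le V(h)$ for each fixed $h$. Hadamard's inequality in an eigenbasis of $V$, followed by Jensen's inequality and A.1, gives

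$$E\sum_iy_i^2v_i\le CE\sum_iv_i\le C\sum_\nu\log\{1+(s^2\rho_\nu)^{-1}\}\le Cs^{-2/r}.$$

Let $D=n^{-1}\sum_{i\le n'}ED_i$ and $Q=\max_iEQ_i$. Sum (12), and bound its middle term using (10), (11) and the Cauchy-Schwarz inequality. This gives $Q\le C(n\varepsilon DQ)^{1/2}/s+Cs^{-2/r}$, and so

$$Q\le C(n\varepsilon D/s^2+s^{-2/r}).\tag{13}$$

On the other hand, (10) gives $nD=EJ(S_{n'},\theta_0)$. Therefore

$$(nD)^2\le Q\,EJ(\theta_0,\Gamma_{n'}\theta_0)\le CQn\{s^2+D^{2/(k+1)}\}.\tag{14}$$

The choice $\varepsilon\ge n^{-e(1,k)}$ ensures that $s^{2-2/r}/n\le\varepsilon^2$. With $X=D/\varepsilon$, (13) and (14) become

$$X^2\le C(X+1)\{1+X^{2/(k+1)}\}.$$

Since $k>1$, it follows that $D\le C\varepsilon$.

It remains to bound the error of $\hat\mu_i$. A slice of size $N$ contains the query point with conditional probability at most $2N/n$. If $N\ge2$, the average response in that slice has variance at most $C/N$. Its bias is $N/(N-1)$ times the difference between the slice mean of $\mu_0$ and $\mu_0(x_{n+1})$. If $N=1$, the error is bounded. There are at most $2\varepsilon^{-1/2}+2$ slices, so

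$$E\{\hat\mu_i-\mu_0(x_{n+1})\}^2\le4E[\mu_0,\mu_0]_i+C\varepsilon^{-1/2}/n\le C(ED_i+\varepsilon).$$

The last step uses $\varepsilon\ge n^{-2/3}$. Averaging over $i$ and using convexity completes the proof. ∎

### 2.6. Proofs of Theorems 4 and 5

We construct a random regression model in which an accurate estimate reveals a planted submatrix. We then show that this model can be simulated from $G$. Reductions from planted clique to statistical problems go back to Berthet and Rigollet (2013). Our acceptance step is in the spirit of the rejection kernels of Brennan, Bresler and Huleihel (2018).

We may assume that the side of order $j$ is to the right of $t_*$. Otherwise replace $y$, $\theta_0$ and $u(t)$ by $1-y$, $-\theta_0$ and $1-u(-t)$.

*The model.* Take $\alpha,\beta,\gamma,p,\kappa$ as in A.5, with $\alpha\le1/2-\gamma$, and put

$$N=\lceil m^{1-\gamma}\rceil,\qquad q=\lceil m^{1/2-\gamma}\rceil/(2m).$$

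The model has $M$ independent blocks. Block $g$ consists of a uniformly chosen set $T_g$ of $\kappa$ columns and, given $T_g$, of $N$ independent rows $z_{gl}\in\{\pm1\}^p$. Each row is *marked* with probability $q$. A marked row equals $+1$ on $T_g$ and is uniform elsewhere. An unmarked row is uniform.

Fix a rational $\tau\in(|t_*|,1)$. Let $x_{gl}\in\mathbb R^{1+Mp}$ have first coordinate $\tau$, have $\sigma z_{gl}$ in the $g$th group of $p$ coordinates, and be zero elsewhere. The design gives mass $\pi/(MN)$ to each $x_{gl}$ and mass $1-\pi$ to $(\tau,0,\dots,0)$. The sample size is $n=MN\bar n/\pi$, so each row is observed $\bar n$ times on average.

Let $\chi(v)$ be either $2v-1$ or $v$. Let $\theta_0$ have first coordinate $\{t_*+A\chi(0)\}/\tau$, equal $A\dot\chi/(\sigma\kappa)$ on the columns $T_g$ of each block, and be zero elsewhere. Then

$$\theta_0(x_{gl})=t_*+A\chi(\bar z_{gl}),$$

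where $\bar z_{gl}$ is the average of $z_{gl}$ over $T_g$. Define

$$\delta=u(t_*+A)-u(t_*),\qquad\omega^2=E\{u(t_*+A\chi(\bar z))-u(t_*)\}^2,$$

where the expectation is for an unmarked row. Every marked row has mean response $u(t_*)+\delta$.

The parameters $M,\bar n,A,\sigma,\pi$ will be of the order of fixed powers of $m$. With $\lambda_0=\pi\sigma^2/M$, they will satisfy

$$\sigma^2p\to0,\qquad MA^2/(\sigma^2\kappa)\to0,\qquad\lambda_0(Mp)^r\to0,\tag{15}$$

$$\bar n\ge m^\gamma,\qquad\bar n\delta^2=O(m^{-\gamma}),\qquad\omega^2=O(\delta^2/m).\tag{16}$$

**Lemma 2.** *Under* (15), *with probability tending to one, the model satisfies $R(x,x)\le1$, $J(\theta_0)\le1$ and* A.1 *with $c_0=4$. If $\pi=1$, it also satisfies* A.2 *with $c_0=4$.*

**Proof.** The first two limits in (15) give $A\to0$, $R(x,x)\le\tau^2+o(1)$ and $J(\theta_0)=t_*^2/\tau^2+o(1)$.

In each block, the matrix $N^{-1}\sum_l(1,z_{gl})(1,z_{gl})^{\mathsf T}$ has unit diagonal, and its other entries have mean $0$ or $q$. We have $qp\to0$ and $N/p^2\ge cm^\gamma$. By Hoeffding's inequality and a union bound, with probability tending to one, all off-diagonal entries in all blocks are at most $1/(2p)$ in absolute value. The eigenvalues of these matrices then lie in $[1/2,3/2]$.

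It follows that, for $h=(h_0,h')\in\mathbb R^{1+Mp}$, $V(h)$ is between $1/2$ and $3/2$ times $\tau^2h_0^2+\lambda_0|h'|^2$. The third limit in (15) now gives A.1.

If $\pi=1$, then $\sigma^2p=Mp\lambda_0$, and the Cauchy-Schwarz inequality gives

$$h^2(x_{gl})\le2\Big(1+\frac{Mp\lambda_0}{\lambda_0+\lambda}\Big)(V+\lambda J)(h).$$

The fraction is at most $Mp(\lambda_0/\lambda)^{1/r}\le\lambda^{-1/r}$, which proves A.2. ∎

**Lemma 3.** *Assume* (15) *and* (16). *If a polynomial-time estimate has $V(\hat\mu-\mu_0)=o_p(\pi q\delta^2)$ in this model, then* A.5 *is false.*

**Proof.** *Recovery.* Choose a block uniformly at random and drop its index. By Markov's inequality over this choice,

$$\sum_l(\hat\mu-\mu_0)^2(x_l)=o_p(Nq\delta^2).$$

Let $S$ be the set of marked rows in the block, and put $\hat S=\{l:\hat\mu(x_l)>u(t_*)+\delta/2\}$. Then

$$|\hat S\triangle S|\le\frac8{\delta^2}\Big[\sum_l(\hat\mu-\mu_0)^2(x_l)+\sum_{l\notin S}\{\mu_0(x_l)-u(t_*)\}^2\Big]=o_p(Nq)+O_p(N/m).$$

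Also $|S|=Nq\{1+o_p(1)\}$, and $Nq\asymp m^{1/2-2\gamma}$. The column averages over $\hat S$ and over $S$ therefore differ by $o_p(1)$, uniformly in the column.

Over $S$, each column in $T$ has average one. By Hoeffding's inequality, all other columns have average below $1/4$ with probability tending to one. Hence, with probability tending to one, $T$ is exactly the set of columns whose average over $\hat S$ exceeds $1/2$.

*Simulation.* Given $G$, choose the distinguished block uniformly, and draw the indices of the $n$ sampled atoms. Generate all other blocks, and all responses outside the distinguished block, from the model.

Let $n_l$ be the number of observations at row $l$ of the distinguished block. Since $\bar n\ge m^\gamma$, we have $\max_ln_l\le2\bar n$ with probability tending to one. Condition on indices for which this holds.

Let $P_0$ and $P_1$ be the laws of $n_l$ independent Bernoulli variables with means $u(t_*)$ and $u(t_*)+\delta$, and put $\Lambda=dP_1/dP_0$. Independently for each $l$, draw the responses $Y_l$ from $P_0$. With probability $\min\{\Lambda(Y_l),2\}/2$, let $z_l$ be row $l$ of $G$, and otherwise let it be a fresh uniform row. Call $z_l$ marked if it is a planted row of $G$, and let $T$ be the planted columns.

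The simulation uses neither the marks nor $T$, and it takes polynomial time. Rounding its probabilities to $m$ digits changes its law by an exponentially small amount.

*Comparison.* Drawing $N$ of $m$ balls of two colors with or without replacement gives laws within $4N/m$ in total variation (Diaconis and Freedman (1980, Theorem 4)). At a cost of $o(1)$, we may thus suppose that the first $N$ rows of $G$ are planted independently with probability $2q$.

Given $T$, the triples (mark, row, responses) are then independent. Given its mark, a row has the law prescribed by the model and is independent of its responses. With respect to $P_0$, the pair (mark, responses) has density

$$q\min(\Lambda,2)\ \text{ if marked},\qquad1-q\min(\Lambda,2)\ \text{ if unmarked}.$$

Consider the intermediate law in which these densities are $q\Lambda$ and $1-q$. For one row, its squared Hellinger distance from the simulated law is at most $qP_1(\Lambda>2)+2q^2$.

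Under $P_1$, $\log\Lambda$ is a sum of at most $2\bar n$ independent terms, each bounded by $C\delta$ in absolute value and with mean at most $C\delta^2$. Hoeffding's inequality and (16) give $P_1(\Lambda>2)\le\exp(-cm^\gamma)$. Since $Nq^2\to0$, the squared Hellinger distance for all $N$ rows tends to zero.

The intermediate law differs from the model only in giving unmarked rows the mean $u(t_*)$ instead of $\mu_0(x_l)$. Their Kullback-Leibler divergence is at most $CN\bar n\omega^2=O(m^{-2\gamma})$.

Thus the simulated joint law of the distinguished block, $T$, $f$ and the sample is within $o(1)$ of that of the model in total variation. The recovery step therefore returns the planted columns of $G$ with probability tending to one. The rows of $G$ that equal $+1$ on these columns supply the required submatrix. ∎

By Lemmas 2 and 3, it remains to choose parameters that satisfy (15), (16) and $n^{-e}=o(\pi q\delta^2)$. Below, $\gamma$ is sufficiently small, and $\approx$ means that the value is rounded down to an integer power of two.

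*Theorem 4.* First let $k<\infty$, and put $\zeta=1/(k-j)$. Take $\chi(v)=2v-1$, $\alpha=\gamma$, $\beta=\gamma/3$, $\pi=1$, and

$$A\approx m^{-\zeta/2},\qquad M\approx m^{\zeta/r-2\gamma},\qquad\sigma\approx M^{1/2}A,\qquad\bar n\approx m^{\zeta j-\gamma}.$$

The three quantities in (15) have orders $m^{\zeta/r-\zeta-\gamma}$, $1/\kappa$ and $m^{-r\gamma}$.

Except with probability at most $e^{-\kappa/8}$, an unmarked row has $\bar z\le1/2$, and hence $\theta_0(x)\in[t_*-3A,t_*]$. It follows that $\omega^2=O(A^{2k})$. Also $\delta\asymp A^j$ and $A^{2(k-j)}\asymp1/m$, so (16) holds. Finally,

$$n\asymp m^{\zeta(k+1/r)-4\gamma},\qquad q\delta^2\asymp m^{-\zeta(j+k)/2-\gamma}.$$

If $e>e(j,k)$, then $n^{-e}=o(q\delta^2)$ for small $\gamma$.

On the flat side we used only that $u(t_*)-u(t_*-t)=O(t^k)$. For a link of type $(j,\infty)$, the argument therefore applies with every finite $k>j$, and $e(j,k)\to1/2$ as $k\to\infty$. ∎

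*Theorem 5.* Take $\chi(v)=v$, $M=1$, $\beta=1/k$ and $\alpha=2/k+\gamma$. The requirement $\alpha\le1/2-\gamma$ holds for small $\gamma$ because $k>4$. Put

$$\sigma\approx m^{-(\alpha+\gamma)/2},\qquad A\approx m^{-(\beta+3\gamma)/2},\qquad\pi\approx m^{-\alpha(r-1)},\qquad\bar n\approx m^{-\gamma}A^{-2k}.$$

Each quantity in (15) has order $m^{-\gamma}$. We have $\delta\asymp A^k$, and Khintchine's inequality gives $\omega^2\le CA^{2k}\kappa^{-k}=O(\delta^2/m)$. So (16) holds. Finally,

$$n=m^{2(k+r-1)/k+O(\gamma)},\qquad n\pi q\delta^2=Nq\bar n\delta^2\asymp m^{1/2-3\gamma}.$$

If $1-e<k/\{4(k+r-1)\}$, then $n^{-e}=o(\pi q\delta^2)$ for small $\gamma$. ∎

## 3. Discussion and Concluding Remarks

The exponent (3) has a simple interpretation. At amplitude $A$ the model has about $A^{-2/r}$ effective parameters. The flat side of the link hides them when its signal $A^k$ falls to the noise level $(A^{-2/r}/n)^{1/2}$. A fraction $A^{k-j}$ of the design can then cross to the steep side while adding no more than $A^k$ to the score. These points carry a loss of $A^{j+k}=n^{-e(j,k)}$, and locating them amounts to finding a planted clique. When $j=k$, crossing brings no gain in signal, so this mechanism disappears.

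Under A.5, two features of the analysis of Gu and Qiu (1994) that look like conveniences have a computational role. The first is convexity. For links of type $(1,k)$ or $(j,\infty)$ with $j<k$, no efficient method improves on the exponent of the convex criterion (4), although an exhaustive likelihood search does. The second is control of the eigenfunctions. The benchmark in §2.1 does not need A.2, but by Theorems 2 and 5 it can decide whether the benchmark is computable.

Several questions remain. For $1<j<k<\infty$, Theorems 2 and 4 leave a gap of at most $(j-1)/(2rk+2)$ in the exponent. Without A.2, we have not decided whether links of type $(k,k)$ with $1<k\le4$ keep the classical rate. Links with several singular points are covered by Theorems 1 and 3, but not by Theorem 6(ii). Finally, the hard models are linear models in $\ell_2$ with specially chosen designs. They limit what can be proved on a generic domain from A.1 and A.2, and they do not show that spline smoothing in a fixed dimension is hard.
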